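# Half a Logarithm per Neuron: The Expressive Capacity of Deep M-of-N Rule Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of Heaviside Inverted Artificial Neurons (IANs) is a system of nested M-of-N rules. These networks are universal when their width is unlimited. We determine what they can express when it is not. A layer of $W$ neurons carries $(\frac12+o(1))W\log_2 W$ bits through any depth, although each connection transmits a single bit. Consequently, the minimum width for fitting every classifier on $n$ binary features, under every data distribution, is $(2+o(1))n/\log_2 n$. We also find the optimal approximation exponent for Lipschitz functions, simultaneously in dimension, width and depth. Finally, every McCulloch–Pitts network of width $n$ and polynomial depth can be rewritten, with negligible error, as a rule network of width $O(n/\log n)$ and polynomial depth. This order of width is optimal.

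## 1 Introduction

A model that is interpretable by design is useful only if its design leaves it enough expressive power. Siciliano, Bucarelli, Tolomei and Silvestri (2021) proposed such a model within their Newron framework. Their Heaviside IAN thresholds each input and then counts how many conditions hold. Its hidden layers have no real coefficients, and each condition in the next layer reads "at least $M$ of these $N$ rules are true".

They proved universality with unlimited width, and left the expressiveness of width-limited and depth-limited networks to future work. Width matters here because it is the number of intermediate scores that a reader of the model must track at once. How few scores per layer suffice to express an arbitrary decision, and how many suffice to reproduce a standard network? We show that both numbers are smaller than the number of binary features by a logarithmic factor.

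### 1.1 Motivating Example

The MONK-2 task, used to illustrate Newron, depends on a single count. For an arbitrary task, the first layer must retain nearly all the information in the input. Counts can do this economically. The three counts
$$x_1+x_2+x_4,\qquad x_1+x_3+x_4,\qquad x_2+x_3+x_4$$
determine four bits: the parity of their sum is $x_4$, and the other bits follow.

The difficulty starts at the next layer. Each neuron may ask only one yes/no question about each count, so it cannot even copy a count. Expanding the counts into bits gives up the saving.

Our solution is to let the other neurons rebuild each count. We place the neurons on a finite affine plane and assign a direction to each threshold $t$. Suppose that, on each line of that direction, the number of neurons with value at least $t$ is known in advance. Whether a neuron reaches $t$ can then be inferred from the rest of its line. Two lines through a point meet nowhere else, so the whole value is recovered with at most one question to each other neuron.

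### 1.2 Contributions

- We determine the minimum width of deep Heaviside IANs on tabular data, including its leading constant (Theorem 4.1).
- We give matching upper and lower approximation exponents for all dimensions, all widths and all depths of at least six (Theorem 4.2).
- We show that at any fixed uniform error below $1/2$, crisp rules need only width $O(n/\log n)$. Standard networks, smooth IANs and Kolmogorov–Arnold networks need width at least $n-\lceil\log_2 n\rceil$ (Theorem 4.3).
- We convert threshold networks into rule networks of optimal order of width, with polynomial overhead in depth (Theorem 5.1).

## 2 Related Work

Towell and Shavlik (1993) extracted M-of-N rules from trained networks, whereas Siciliano et al. (2021) built them into the neuron. Kolmogorov–Arnold networks (Liu et al. 2024) also apply nonlinearities before summation.

For standard neurons, the minimum width is at least the input dimension $n$ (Cai 2023). It equals $n+1$ for scalar ReLU networks (Hanin and Sellke 2017); see Chu and Weinkove (2026) for vector outputs. Vardi, Yehudai and Shamir (2022) simulate wide ReLU networks at width $O(n)$ with polynomial overhead.

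The closest approximation results are those of Kong et al. (2025), for standard Heaviside networks in fixed dimension. For Lipschitz targets, they place the error at width $W$ between the orders $W^{-1}$ and $W^{-1/n}$. With skip connections from the input they obtain $(W^2L)^{-1/n}$ at depth $L$, up to logarithms. We reuse their argument for the lower bound $W^{-1}$. Their neurons output one bit each, so a plain layer has at most $2^W$ states.

On binary inputs, the first layer of an IAN is a coin-weighing scheme. Erdős and Rényi (1963), Lindström (1965) and Cantor and Mills (1966) showed that $(2+o(1))n/\log_2 n$ weighings are necessary and sufficient to identify $n$ bits. Jiang and Polyanskii (2019) treat fixed larger alphabets. Our width lower bound adapts the Erdős–Rényi argument. These works allow an unrestricted decoder, while ours must consist of equally narrow layers of rules.

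Recovering a symbol from disjoint parity checks goes back to Reed (1954), and underlies the codes of Fazeli, Vardy and Yaakobi (2015). Fixed points of networks are studied as codes by Gadouleau, Richard and Riis (2015) and Mazumdar (2015). We borrow these ideas, but use each disjoint check to recover a different threshold of the same integer. The two-way table lookup in Appendix B is a classical device of circuit synthesis (Lupanov 1973).

## 3 The Heaviside IAN Structure

Logarithms are in base 2, and $[q]=\{0,\dots,q-1\}$ with $q\ge2$. Let $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise.

A *processing function* is $H(x-t)$ or $1-H(x-t)$. A hidden neuron computes $\sum_i h_i(x_i)$, with one processing function for each neuron $x_i$ of the preceding layer. The output is $\psi=\sum_j\alpha_jh_j(y_j)$, where $y$ is the last hidden layer and $\alpha_j\in\mathbb R$. There are no skip connections. The *depth* is the number of hidden layers, at least one, and the *width* is the size of the largest.

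**Notes.** At the threshold itself we follow the case distinction in equation (3) of Siciliano et al. (2021).

A threshold outside the range of its input switches a connection off. A known additive constant can be absorbed into the next thresholds. We may therefore regard a neuron as computing any expression
$$c+\sum_i\epsilon_iH(x_i-t_i),\qquad c\in\mathbb Z,\quad \epsilon_i\in\{-1,0,1\},\tag{1}$$
in which each $x_i$ occurs at most once. In particular, a bit can be copied from layer to layer.

An integer $y$ with $q$ consecutive possible values can be converted to binary in two layers. The first computes the $q-1$ nonconstant bits $H(y-t)$. Each binary digit is then a signed sum of these bits, plus a constant.

## 4 Universality at Limited Width

We start with tabular data having $n$ features of $q$ levels each. All proofs are in the Supplementary Materials.

**Theorem 4.1.** *Fix $\delta\in(0,\frac14)$. The following hold for all sufficiently large $W$.*

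*(a) Suppose $q\le W^{1-\delta}$ and $q^n\le W^{(1/2-\delta)W}$. For every $g:[q]^n\to[q]$ and every distribution $\mu$ on $[q]^n$, some network $\psi:[q]^n\to[q]$ of width at most $W$ and depth at most $8Wq^n$ satisfies*
$$\mu(\psi\ne g)\le\exp(-W^{\delta/7}).$$

*(b) Suppose $q^n\ge W^{(1/2+\delta)W}$. There are $g:[q]^n\to\{0,1\}$ and $\mu$ for which every network of width at most $W$ errs with probability at least $\frac12-\delta$, whatever its depth and however its output is rounded.*

*(c) If $q$ is fixed as $W$ grows and $q^n\le W^{(1/4-\delta)W}$, the network in (a) can be chosen equal to $g$ everywhere.*

In other words, fix any error tolerance in $(0,\frac12)$, and let $q\le n^{a}$ for a fixed $a<1$. The least width that fits every task under every distribution is
$$(2+o(1))\,\frac{n\log q}{\log n}.$$

For real features, let $\mathrm{Lip}_n$ be the set of functions $[0,1]^n\to[0,1]$ that are 1-Lipschitz in the maximum norm. Define
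$$E_p(n,W,L)=\sup_{f\in\mathrm{Lip}_n}\ \sup_\mu\ \inf_\psi\|f-\psi\|_{L^p(\mu)}.$$
Here $\mu$ ranges over Borel probability measures, and $\psi$ over networks of width at most $W$ and depth at most $L$.

**Theorem 4.2.** *For $1\le p<\infty$ and $\delta>0$ there is $C=C(p,\delta)$ such that, for all $n,W\ge1$ and $L\ge6$,*
$$\Big|\log\frac1{E_p(n,W,L)}-B\Big|\le\delta B+C,\qquad B=\min\Big\{\log W,\ \frac{W\log W}{2n},\ \frac{\log(W^2L)}{n}\Big\}.$$

The three terms measure the resolution of one feature, the capacity of one layer and the number of parameters. For example, at width $\lambda n$ with $\lambda>0$ fixed and unlimited depth, the error is $n^{-\min(\lambda/2,\,1)+o(1)}$.

**Theorem 4.3.** *(a) For fixed $\varepsilon\in(0,\frac12)$, Heaviside IANs of width $(4+o(1))\,n\log\lceil2/\varepsilon\rceil/\log n$ approximate every $f\in\mathrm{Lip}_n$ uniformly within $\varepsilon$.*

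*(b) There is $f\in\mathrm{Lip}_n$ with the following property. If $W<n-\lceil\log n\rceil$, the maps $\Phi_i:[0,1]\to\mathbb R^W$ are continuous, and $G:\mathbb R^W\to\mathbb R$ is arbitrary, then*
$$\sup_x\Big|f(x)-G\Big(\sum_i\Phi_i(x_i)\Big)\Big|\ge\frac12.$$

Part (b) covers sigmoid and tanh-prod IANs and Kolmogorov–Arnold networks with continuous edge functions. It also covers standard fully connected networks with any activation. Below this width, none of them improves on the constant $\frac12$.

## 5 The Price of Interpretability

Arbitrary tasks require exponential depth at these widths. Tasks that a standard threshold network solves efficiently do not.

**Theorem 5.1.** *There is $c>0$ such that the following holds for large $n$. Let $g:\{0,1\}^n\to\{0,1\}$ be computed by a McCulloch–Pitts network of width at most $n$ and depth $L$, with arbitrary real weights. For every distribution $\mu$, some Heaviside IAN $\psi$ of width $O(n/\log n)$ and depth $n^{O(1)}L$ satisfies*
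$$\mu(\psi\ne g)\le L\exp(-n^c).$$
*For some such $g$ with $L=2$ and some $\mu$, error at most $\frac14$ requires width $\Omega(n/\log n)$ at any depth.*

### 5.1 Current limitations

When no errors at all are allowed and $q$ is fixed, we only locate the leading constant of the minimum width between 2 and 4. Width counts scores, and a layer of $W$ scores may use $W^2$ elementary conditions. Our results concern representation: they do not show that training finds these networks, or that their many layers are easy to read.

## 6 Conclusions and Future Work

Inverting the threshold neuron raises its capacity from one bit to $(\frac12+o(1))\log W$ bits, and depth does not erode this gain. Together with feature resolution and parameter count, this capacity determines the approximation exponent of Heaviside IANs. The zero-error constant remains open, as does the question whether the constant 2 is attainable in Theorem 5.1.

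## References

- Cai, Y. 2023. Achieve the minimum width of neural networks for universal approximation. *ICLR*.
- Cantor, D. G.; Mills, W. H. 1966. Determination of a subset from certain combinatorial properties. *Canad. J. Math.* 18.
- Chu, B.; Weinkove, B. 2026. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
- Erdős, P.; Rényi, A. 1963. On two problems of information theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 8.
- Fazeli, A.; Vardy, A.; Yaakobi, E. 2015. Codes for distributed PIR with low storage overhead. *ISIT*.
- Gadouleau, M.; Richard, A.; Riis, S. 2015. Fixed points of Boolean networks, guessing graphs, and coding theory. arXiv:1409.6144.
- Hanin, B.; Sellke, M. 2017. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
- Jiang, Z.; Polyanskii, N. 2019. On the metric dimension of Cartesian powers of a graph. arXiv:1712.02723.
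- Kong, I.; Chen, J.; Langer, S.; Schmidt-Hieber, J. 2025. On the expressivity of deep Heaviside networks. arXiv:2505.00110.
- Lindström, B. 1965. On a combinatorial problem in number theory. *Canad. Math. Bull.* 8.
- Liu, Z.; et al. 2024. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.
- Lupanov, O. B. 1973. On the synthesis of threshold circuits. *Problemy Kibernetiki* 26.
- Mazumdar, A. 2015. Storage capacity of repairable networks. arXiv:1408.4862.
- Muroga, S. 1971. *Threshold Logic and Its Applications*. Wiley.
- Reed, I. S. 1954. A class of multiple-error-correcting codes and the decoding scheme. *Trans. IRE Inf. Theory* 4.
- Siciliano, F.; Bucarelli, M. S.; Tolomei, G.; Silvestri, F. 2021. Newron: A new generalization of the artificial neuron to enhance the interpretability of neural networks. arXiv:2110.02775.
- Towell, G. G.; Shavlik, J. W. 1993. Extracting refined rules from knowledge-based neural networks. *Machine Learning* 13.
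- Vardi, G.; Yehudai, G.; Shamir, O. 2022. Width is less important than depth in ReLU neural networks. *COLT*.

# Supplementary Materials

## A The Capacity Theorem

We use two kinds of memory. The first is permanent, but accepts only special states and is slow to write. The second consists of random layers, which accept any input immediately but eventually lose it. We show that the second lasts long enough to fill the first.

Let $V_k(d)$ be the number of points of $\mathbb Z^k$ with $\ell_1$ norm at most $d$. Then
$$V_k(d)\le2^k\binom{k+\lfloor d\rfloor}{k}\le\big(2e(1+d/k)\big)^k.\tag{2}$$
Also, at most $(2k)^d$ points have norm exactly $d$.

### A.1 Permanent memory

A group of neurons is *held* if its values are repeated from each layer to the next.

**Lemma 1.** *Suppose the value $x$ of a held group lies in a finite set $Z$. Any map $g:Z\to\{0,1\}^k$ can be evaluated in $|Z|+2$ layers with $k+3$ additional neurons.*

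*Proof.* Let the group have $h$ neurons. For $a\in Z$, compute
$$A=\sum_iH(x_i-a_i),\qquad A'=\sum_i\big(1-H(x_i-a_i-1)\big).$$
In the next layer compute $D=H(A-h)+H(A'-h)$, which equals 2 exactly when $x=a$. In the following layer add $g_j(a)H(D-2)$ to the $j$-th result bit, which is initially zero. Start a new $a$ in each layer. ∎

We call this operation a *lookup*.

**Lemma 2.** *For large primes $s$, a cell of $s^2$ neurons can hold an injective encoding of $\kappa=(1-o(1))s^2\log s$ bits for any number of layers. It can be written from a held buffer of $\kappa$ bits by at most $s^2$ lookups with $s$ result bits, each followed by one layer.*

*Proof.* Index the neurons by $z\in\mathbb F_s^2$ and put $r=\lfloor s/\log(s+1)\rfloor$. For $1\le t\le r$, let $\ell_t(z)$ be the line of slope $t$ through $z$. For a state $x\in\{0,\dots,r\}^{\mathbb F_s^2}$ and a line $\ell$ of slope $t$, define the *line count*
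$$N_\ell(x)=\sum_{z\in\ell}H(x_z-t).$$
Since $x_z=\sum_{t=1}^rH(x_z-t)$, we have
$$x_z=\sum_{t=1}^rN_{\ell_t(z)}(x)-\sum_{t=1}^r\ \sum_{z'\in\ell_t(z)\setminus\{z\}}H(x_{z'}-t).\tag{3}$$
Each $z'$ occurs at most once in the double sum. On a set of states with common line counts, (3) therefore has the form (1), and one layer holds all these states.

There are $rs$ lines, so there are at most $(s+1)^{rs}\le2^{s^2}$ vectors of line counts. Hence some set $X$ with common line counts has at least $((r+1)/2)^{s^2}$ elements. Fix an injection $\{0,1\}^\kappa\to X$, where $\kappa=\lfloor s^2\log((r+1)/2)\rfloor$.

To write the codeword $x$, start from zero and process the lines in order of increasing slope. For a line $\ell$ of slope $t$, look up the bits $H(x_z-t)$, $z\in\ell$, from the buffer. In one further layer, add them to the neurons of $\ell$.

While slope $t$ is being processed, neuron $z$ has value $\min(x_z,t)$ if $\ell_t(z)$ is finished, and $\min(x_z,t-1)$ otherwise. Every finished line thus has its final count, and every unfinished line has count zero. These counts do not depend on $x\in X$, so (3) also holds the intermediate states. ∎

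### A.2 Temporary memory

Fix $\gamma\in(0,\frac18)$, let $b$ be large, and assume
$$q\le b^{1-\gamma},\qquad q^m\le b^{(1/2-\gamma)b}.\tag{4}$$
In particular $m\le b\log b$. Implied constants may depend on $\gamma$. Put $R=\lceil\sqrt b\log^2b\rceil$.

A *random neuron* on inputs in an integer interval $\{a,\dots,a'\}$ computes $\sum_i\epsilon_iH(x_i-t_i)$, clipped to $[-R,R]$. Its parameters are independent. Each $t_i$ is uniform on $\{a+1,\dots,a'\}$, and each $\epsilon_i$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Clipping needs no implementation, because the neuron will only be read through thresholds in $\{-R+1,\dots,R\}$.

We use either $m$ inputs in $[q]$ or $b$ inputs in $\{-R,\dots,R\}$. By Hoeffding's inequality, clipping changes the value at a given input with probability at most
$$\tau=2\exp(-\tfrac12\log^3b).$$

**Lemma 3.** *Let $y$ be a random neuron and $v=\|x-x'\|_1/(a'-a)$. With or without clipping, every value of $y(x)-y(x')$ has probability at most $(1+v/4)^{-1/2}$. In particular, $y(x)\ne y(x')$ with probability at least $\min(1,v)/10$.*

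*Proof.* Assume $v>0$, so that $1/b\le v\le b\log b$. Without clipping, the characteristic function of the difference is
$$\prod_i\Big(1-\frac{|x_i-x_i'|}{a'-a}\sin^2\frac\theta2\Big),$$
which lies in $[0,e^{-v\theta^2/\pi^2}]$ for $|\theta|\le\pi$. By Fourier inversion, every value has probability at most
$$\int_0^1e^{-vt^2}dt\le\int_0^1\big(1+\tfrac23vt^2\big)^{-3/2}dt=\big(1+\tfrac23v\big)^{-1/2}.$$
Clipping adds at most $2\tau$. This is smaller than every fixed negative power of $b$, so it is absorbed by replacing $\frac23$ with $\frac14$. The last claim follows because $1-(1+v/4)^{-1/2}$ is concave, increasing, and larger than $\frac1{10}$ at $v=1$. ∎

A *chain* starts from $X_0(u)=u\in[q]^m$. For $1\le k\le T$, where $T\le2^b$, its layer $X_k$ consists of $b$ independent random neurons reading $X_{k-1}$.

Fix times $k_1,\dots,k_b\in[3,T]$. The *fingerprint* $F(u)\in\{-R,\dots,R\}^b$ has as its $i$-th entry a further independent random neuron reading $X_{k_i}(u)$.

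For a pair $u\ne u'$, write
$$d_k=\|X_k(u)-X_k(u')\|_1,\qquad v_0=\frac{d_0}{q-1},\qquad v_k=\frac{d_k}{2R}\quad(k\ge1).$$

**Lemma 4.** *Let $0\le j\le3$ and $4\le v\le b^{1-\gamma}$. Condition on any choice of the first $j$ layers for which $v_j\ge v$. Then*
$$\Pr\big(F(u)=F(u')\big)\le(46/\sqrt v)^b.$$

*Proof.* Put $\rho=\sqrt v/2$ and $\phi_k=(1+v_k/4)^{-b/2}$. Given the first $k$ layers, Lemma 3 shows that every value of $X_{k+1}(u)-X_{k+1}(u')$ has probability at most $\phi_k$.

Let $G_k$ be the event that $d_i>b$ for all $j<i\le k$. We claim that
$$\mathbb E[\mathbb 1_{G_k}\phi_k]\le\rho^{-b}\qquad(j\le k\le T).\tag{5}$$
This holds at $k=j$. If it holds at $k$, then (2) gives, for $d\ge b$,
$$\Pr(G_k,\ d_{k+1}\le d)\le\rho^{-b}(4ed/b)^b.\tag{6}$$
Use $\phi_{k+1}\le(8R/d_{k+1})^{b/2}$ and split at $d_{k+1}=b\rho$:
$$\begin{aligned}\mathbb E[\mathbb 1_{G_{k+1}}\phi_{k+1}]&\le\Big(\frac{8R}{b\rho}\Big)^{b/2}+\sum_{b<d\le b\rho}\rho^{-b}\Big(\frac{4ed}b\Big)^b\Big(\frac{8R}d\Big)^{b/2}\\&\le\rho^{-b}\Big[\Big(\frac{8R\rho}b\Big)^{b/2}+b\rho\Big(\frac{128e^2R\rho}b\Big)^{b/2}\Big].\end{aligned}$$
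The bracket is less than 1 for large $b$, since $R\rho/b\le b^{-\gamma/2}\log^2b$. This proves (5).

Summing (6) with $d=b$ over $k$ gives $\Pr(G_T^c)\le T(4e/\rho)^b\le(8e/\rho)^b$. Given the whole chain, the fingerprints agree with probability at most
$$\prod_{i=1}^b\phi_{k_i}^{1/b}\le\frac1b\sum_{i=1}^b\phi_{k_i}.$$
By (5), the total probability of agreement is at most $(8e/\rho)^b+\rho^{-b}\le(23/\rho)^b$. ∎

**Lemma 5.** *For each $u$, the probability that $F(u')=F(u)$ for some $u'\ne u$ is at most $\exp(-b^{\gamma/3})$.*

*Proof.* Write $d=d_0$ and $v=v_0$. We divide the points $u'$ into three ranges.

*Far points: $v\ge b^{1-\gamma}$.* By Lemma 4 and (4), their total contribution is at most
$$q^m\big(46\,b^{-1/2+\gamma/2}\big)^b\le\big(46\,b^{-\gamma/2}\big)^b.$$

*Intermediate points: $b^{\gamma/2}\le v<b^{1-\gamma}$.* We claim that at most $2^{O(b)}v^{(1/2-\gamma)b}$ points lie at distance $d$ from $u$.

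If $q\le b^{\gamma/2}$, then $d\le b^{1-\gamma/2}$ and $(2m)^d=2^{o(b)}$, which suffices. Otherwise (4) gives $m\le b/\gamma$. Write $q=b^\alpha$ and $v=b^\beta$. Since $\alpha,\beta\in(0,1)$,
$$d/b\le b^{\alpha+\beta-1}\le b^{\alpha\beta}=q^\beta.$$
By (2) and (4),
$$V_m(d)\le(2e)^m(1+b/m)^mq^{\beta m}\le2^{O(b)}v^{(1/2-\gamma)b},$$
which proves the claim.

By Lemma 4, each distance contributes at most $2^{O(b)}v^{-\gamma b}\le2^{O(b)}b^{-\gamma^2b/2}$. There are at most $b^2$ distances in this range.

*Near points: $v<b^{\gamma/2}$.* Here $d<b^{1-\gamma/2}$. Put $\lambda_k=b\min(1,v_k)$, so that $\lambda_0\ge db^{\gamma/2}$. By Lemma 3 and Chernoff's bound, $d_{k+1}\ge\lambda_k/20$ except with conditional probability $e^{-\lambda_k/80}$. When this holds,
$$\lambda_{k+1}\ge\min\Big(b,\frac{b\lambda_k}{40R}\Big)\ge\min(b,b^{0.4}\lambda_k)\ge\lambda_k.$$
Three successful steps give $\lambda_2\ge b^{0.8}$ and $v_3\ge b^{0.8}/(40R)\ge b^{1/4}$. Lemma 4 with $j=3$ then bounds the conditional collision probability by $e^{-b}$.

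The pair therefore collides with probability at most $4\exp(-db^{\gamma/2}/80)$. All near points together contribute at most
$$4\sum_{d\ge1}\big(2m\,e^{-b^{\gamma/2}/80}\big)^d.$$

Each of the three totals is $o(\exp(-b^{\gamma/3}))$. ∎

**Lemma 6.** *If $q$ is fixed and $q^m\le b^{(1/4-\gamma)b}$, then $F$ is injective with probability $1-o(1)$.*

*Proof.* By Lemma 4, pairs with $v_0\ge b^{1-\gamma}$ contribute at most $q^{2m}(46\,b^{-1/2+\gamma/2})^b=o(1)$.

For each remaining pair, the unclipped difference in the first layer depends only on the list of triples $(i,u_i,u_i')$ with $u_i\ne u_i'$. These lists have length at most $qb^{1-\gamma}$, so there are $2^{o(b)}$ of them. We have $v_0\ge1/q$. By Lemma 3 and Chernoff's bound, with probability $1-o(1)$ every such difference has at least $b/(20q)$ nonzero entries.

The probability that some input has at least $b/(80q)$ clipped entries in the first layer is at most $q^m2^b\tau^{b/(80q)}=o(1)$.

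Outside these exceptional events, every remaining pair has $d_1\ge b/(40q)$, and hence $v_1\ge b^{1/2-\gamma}$. There are at most $q^m2^{o(b)}$ such pairs. By Lemma 4 with $j=1$, they contribute at most
$$q^m2^{o(b)}\big(46\,b^{-1/4+\gamma/2}\big)^b=o(1).\qquad∎$$

### A.3 Proof of Theorem 4.1(a) and (c)

Put $\gamma=\delta/2$, $K=\lceil4/\delta\rceil$ and $b=\lfloor W/(K+2)\rfloor$. Divide the features into at most $K$ groups of size at most $m=\lceil n/K\rceil$. Under the hypotheses of (a), we have $q\le b^{1-\gamma}$ and
$$m\log q\le(\tfrac12-\delta)\big(1+\tfrac2K+o(1)\big)\,b\log b\le(\tfrac12-\gamma)\,b\log b.$$
Thus (4) holds. Under the hypothesis of (c), the same calculation holds with $\frac14$ in place of $\frac12$.

Choose a prime $s$ between $\sqrt b/(2\log b)$ and $\sqrt b/\log b$. A cell from Lemma 2 stores
$$\kappa=(\tfrac12+o(1))s^2\log b\le b/\log b$$
bits. A fingerprint entry takes $\lceil\log(2R+1)\rceil=(\frac12+o(1))\log b$ bits. A whole fingerprint therefore fits in cells with $(1+o(1))b$ neurons in total.

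**Construction.** Start one chain for each group, all in parallel. After three layers, treat the groups in turn as follows.

1. Compute the next fingerprint entry from the current layer of the group's chain. Convert it to binary and append it to a buffer. This takes three layers.
2. When the buffer has no room for another entry, or the fingerprint is complete, write the buffer into a new cell and empty it.
3. When all $b$ entries are stored, discontinue this chain.

Meanwhile, all unfinished chains keep running and all cells are held.

**Width.** Only the current group has both a chain and cells. Conversions, the buffer and lookups use $O(R+\kappa+s)=o(b)$ neurons. The width is at most $(K+1+o(1))b\le W$.

**Depth.** At any given time the buffer has at most $\Lambda=\min(2^\kappa,q^n)$ possible values. Pad every lookup to exactly $\Lambda+2$ layers. The sampling times are then independent of the random parameters, as Section A.2 requires. By Lemma 2 there are at most $W$ lookups, so the transfer ends after
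$$T\le3W+W(\Lambda+3)\le7W\Lambda\le2^b$$
layers.

**Output.** The cells jointly take at most $q^n$ values. For each value, choose an input $u$ that produces it. A final lookup returns the binary digits of $g(u)$, and the output neuron combines them. The total depth is at most $8Wq^n$.

The answer at a given input is correct whenever each of its fingerprints has a unique preimage. By Lemma 5, this fails with probability at most $K\exp(-b^{\delta/6})\le\exp(-W^{\delta/7})$. Averaging over $\mu$ gives a choice of parameters that proves (a).

For (c), Lemma 6 gives a choice for which all the fingerprint maps are injective. ∎

### A.4 Proof of Theorem 4.1(b)

**Lemma 7.** *Let $D$ be finite and let $\mathcal F\subseteq\{0,1\}^D$ satisfy $\ln|\mathcal F|<2\eta^2|D|$. Some $g:D\to\{0,1\}$ differs from every member of $\mathcal F$ on more than a fraction $\frac12-\eta$ of $D$.*

*Proof.* By Hoeffding's inequality, a uniformly random $g$ violates this for a given member with probability at most $e^{-2\eta^2|D|}$. Take a union bound. ∎

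We may assume $n\le\lceil W\log W\rceil$. Indeed, any further features can be fixed under $\mu$, and the hypothesis still holds for those that remain. Let $\mu$ be uniform and put $\eta=\delta/2$.

Fix a first layer $y$. Each coordinate is a sum of $n$ independent bits, so its variance is at most $n/4$. If $y^*$ is an integer vector nearest to $\mathbb Ey$, then $\mathbb E\|y-y^*\|_1\le W\sqrt n$. With probability at least $1-\eta$, therefore, $y$ lies in the $\ell_1$ ball of radius $W\sqrt n/\eta$ about $y^*$. By (2), this ball contains at most
$$M=(4e\sqrt n/\eta)^W\le W^{(1/2+o(1))W}$$
integer points.

Let $\mathcal F$ consist of all binary functions of a first layer that vanish outside its ball. There are at most $(2q)^{nW}$ first layers on $[q]^n$, so
$$\log|\mathcal F|\le2W\log(q^n)+M=o(q^n).$$
Every classifier obtained from a network of width at most $W$ is a function of its first layer. It therefore agrees with a member of $\mathcal F$ outside a set of measure at most $\eta$. Lemma 7 gives a target on which every such classifier has error at least $\frac12-2\eta$. ∎

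## B The Approximation Theorems

For $f\in\mathrm{Lip}_n$ and $q\ge2$, define
$$u_i(x)=\min(\lfloor qx_i\rfloor,q-1),\qquad g(u)=\min(\lfloor qf(u/q)\rfloor,q-1).$$
Then
$$|f(x)-g(u(x))/q|\le2/q.\tag{7}$$
For $1\le t<q$ we have $H(u_i(x)-t)=H(x_i-t/q)$. A network in $u$ is thus a network in $x$ of the same size.

### B.1 Proof of Theorem 4.2

We may assume $\delta<\frac14$.

**Upper bound on the error.** If $B$ is bounded by a constant depending on $p$ and $\delta$, the bound $E_p\le1$ suffices. Otherwise let $q$ be the largest power of two with $\log q\le(1-\delta)B-4$. Both $q$ and $W$ are large, and
$$q\le W^{1-\delta},\qquad q^n\le W^{(1-\delta)W/2},\qquad q^n\le2^{-4n}(W^2L)^{1-\delta}.$$
It is enough to show $E_p\le3/q$.

Suppose first that $W\le2^n$. Then $8Wq^n\le W^2q^n\le L$. Apply Theorem 4.1(a) with $\delta/2$ to $g$ and the distribution of $u(x)$. By (7), the error is at most
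$$2/q+\exp(-W^{\delta/14}/p)\le3/q.$$

Suppose now that $W>2^n$. Then $nq\le W$, so two layers compute the $N=n\log q\le\log^2W$ binary digits of $u$. We hold these digits and split them into $(a,a',c)$, where $a$ and $a'$ each have
$$h=\min\big\{\lfloor N/2\rfloor,\ \lfloor\log(W/\log^2W)\rfloor\big\}$$
digits. Let $g_j$ be the $j$-th binary digit of $g$. For each value $c_0$, use three layers.

1. For every $a_0$, count the digits on which $(a,c)$ agrees with $(a_0,c_0)$. For every $a_0'$, count those on which $a'$ agrees with $a_0'$.
2. For every $a_0'$ and $j$, threshold these counts to compute
$$D_{a_0',j}=\mathbb 1_{a'=a_0'}+\sum_{a_0}g_j(a_0,a_0',c_0)\,\mathbb 1_{(a,c)=(a_0,c_0)}.$$
3. Add $\sum_{a_0'}H(D_{a_0',j}-2)$ to the $j$-th result bit.

Start a new $c_0$ in each layer. This computes $g$ exactly, and after the first layer the width is at most $N+(2+\log q)2^h+\log q\le W$. The depth is $4+2^{N-2h}$. This is at most $L$, because $L\ge6$ and
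$$2^{N-2h}\le\max\big(2,\ 4q^nW^{-2}\log^4W\big)\le\max(2,L/3).$$

**Lower bound on the error.** It suffices to take $p=1$. We treat the three terms of $B$ separately.

*First term.* On the segment $[0,1]\times\{0\}^{n-1}$, a network is piecewise constant with at most $W+1$ pieces. For $f(x)=x_1$ and the uniform measure on this segment, a piece of length $l$ contributes error at least $l^2/4$. Hence $E_1\ge1/(4(W+1))$. This also settles the lower bound for bounded $W$.

For the other two terms, suppose some binary target $g$ and distribution on $[q]^n$ force classification error at least $\frac14$. The function $u/q\mapsto g(u)/q$ is 1-Lipschitz on the grid, so it extends to a member of $\mathrm{Lip}_n$. Thresholding its approximants at $1/(2q)$ shows that
$$E_1\ge1/(8q).\tag{8}$$

*Second term.* Apply Theorem 4.1(b) with $\delta/2$ and $q=\lceil W^{(1+\delta)W/(2n)}\rceil$. By (8),
$$\log(1/E_1)\le(1+\delta)\frac{W\log W}{2n}+4.$$

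*Third term.* Put $S=W^2L\log(2W)$ and $q=\lceil AS^{1/n}\rceil$, where $A$ is a large absolute constant. On $[q]^n$, each connection from the input has at most $2q$ possible behaviours. Each later connection has at most $2(n+W+1)$. There are at most $2^{W^2+1}$ linear threshold functions of $W$ bits (Muroga 1971). The family $\mathcal F$ of thresholded networks therefore satisfies
$$\log|\mathcal F|=O\big(nW\log(2q)+W^2L\log(n+W+1)\big)=O(nS\log A).$$
Since $q^n\ge A^nS$, Lemma 7 applies with $\eta=\frac14$ once $A$ is large. By (8),
$$\log(1/E_1)\le\frac{\log S}n+O(1)\le(1+\delta)\frac{\log(W^2L)}n+C.\qquad∎$$

### B.2 Proof of Theorem 4.3

Part (a) follows from (7) and Theorem 4.1(c), with $q=\lceil2/\varepsilon\rceil$.

For (b), put $k=\lceil\log n\rceil$ and fix a surjection $\iota:\{0,1\}^k\to\{1,\dots,n-k\}$. The multiplexer
$$f(u,z)=u_{\iota(z)},\qquad u\in[0,1]^{n-k},\quad z\in\{0,1\}^k,\tag{9}$$
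is 1-Lipschitz, because distinct addresses $z$ are at distance 1. Extend it to a member of $\mathrm{Lip}_n$.

Write $\sum_i\Phi_i(x_i)=A(u)+A'(z)$. The boundary of $[0,1]^{n-k}$ is a sphere of dimension $n-k-1\ge W$, with antipodal map $u\mapsto\mathbf 1-u$. By the Borsuk–Ulam theorem, some boundary point satisfies $A(u)=A(\mathbf 1-u)$. Choose $z$ with $u_{\iota(z)}\in\{0,1\}$. The approximant takes the same value at $(u,z)$ and $(\mathbf 1-u,z)$, while the two values of $f$ differ by 1. ∎

## C The Conversion Theorem

Fingerprints need not be efficiently decodable. We replace them with a linear memory, at the cost of a constant factor in width. We use two published facts.

- For every $m\ge2$ there is a $0/1$ matrix $M$ with $m$ columns and $O(m/\log m)$ rows such that $u\in\{0,1\}^m$ can be recovered from $Mu$ in polynomial time (Lindström 1965; see Jiang and Polyanskii 2019, Section 2, for an explicit decoding procedure).
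- Every linear threshold function of $n$ bits can be realized with integer weights and threshold of $O(n\log n)$ bits each (Muroga 1971).

**Lemma 8.** *For large primes $s$, there is a randomized cell of $s^3$ neurons that stores $\Omega(s^3\log s)$ bits. It is written from binary neurons in one layer. It can be read at any time using $s^{O(1)}$ additional neurons and layers. For any content, it fails within $T$ layers with probability at most $2Ts^3e^{-s/2}$.*

*Proof.* Index the neurons by $\mathbb F_s^3$. In this proof let $R=(s^2+s)/2$, so that $2R+1$ lines pass through each point. Put $\chi_t(y)=H(y-t)-H(-t)$. For integers $|y|\le R$,
$$\sum_{t=-R}^R\chi_t(y)=y.$$
Call a state $y$ *valid* if $\sum_zy_z=0$ and $|y_z|\le R$ for all $z$.

*Update.* In each layer, independently for each $z$, choose a uniform bijection $t_z$ from the lines through $z$ to $\{-R,\dots,R\}$. Set
$$y_a'=-\sum_{z\ne a}\chi_{t_z(\overline{za})}(y_z),$$
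where $\overline{za}$ is the line through $z$ and $a$. This has the form (1). For valid $y$,
$$y'=y-\sum_z\sum_{\ell\ni z}\chi_{t_z(\ell)}(y_z)\,\mathbb 1_\ell.\tag{10}$$
In particular, $\sum_ay_a'=(1-s)\sum_zy_z=0$.

Each $y_a'$ is a sum of fewer than $s^3$ independent variables, each confined to an interval of length 1. Its mean is $y_a/(2R+1)\in[-1,1]$. Hoeffding's inequality gives
$$\Pr(|y_a'|>R)\le2\exp\big(-2(R-1)^2/s^3\big)\le2e^{-s/2}.$$
A valid state thus stays valid for $T$ layers, except with the stated probability.

*Invariants.* A polynomial $P$ over $\mathbb F_s$ of degree at most $s-2$ sums to zero on every line, since $\sum_{\lambda\in\mathbb F_s}\lambda^j=0$ for $0\le j\le s-2$. By (10), the residue $\sum_zP(z)y_z$ modulo $s$ does not change while the state is valid.

Let $r=\lfloor s/3\rfloor$ and $S=\{0,\dots,r-1\}^3$. The Lagrange polynomials of this grid have degree $3(r-1)\le s-2$. If the initial state is supported on $S$, these invariants therefore recover all its entries modulo $s$.

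*Writing.* Divide the bits into groups of $s-1$ and apply the weighing matrix to each group. Each group yields $O(s/\log s)$ sums in $\{0,\dots,s-1\}$. Place each sum at one point of $S$ and its negative at another, and set all other neurons to zero. This takes one layer and produces a valid state. There is room for $\Omega(s^3\log s)$ bits.

*Reading.* Expand the current state into the bits $H(y_z-t)$. A Boolean circuit of size $s^{O(1)}$ computes the invariants and decodes the weighings. Each AND, OR or NOT gate takes at most two layers and $O(1)$ neurons. The cell continues its updates meanwhile. ∎

*Proof of Theorem 5.1.* Choose a prime $s=\Theta(n^{c_0})$, with $c_0>0$ so small that one cell, its content in binary and its reading circuit occupy $O(\sqrt n)$ neurons. Then $2n$ bits fit in cells with $O(n/\log n)$ neurons in total. The first layer writes the input into such cells.

We evaluate the gates of the given network one at a time. After complementing some inputs, a nonconstant gate tests $\sum_ia_ix_i\ge a_0$, with nonnegative integers of $O(n\log n)$ bits. Take $J=O(n\log n)$ with $2^J>\max(a_0,\sum_{i\ge1}a_i)$. The answer is the digit of weight $2^J$ in
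$$2^J-a_0+\sum_ia_ix_i.$$
Column-by-column addition computes this digit with an $O(\log n)$-bit counter and $O(n^2\log n)$ reads from memory.

Collect the answers in a buffer, and write it into a new cell whenever it is full or the simulated layer ends. When a simulated layer is complete, discard the cells of the preceding one. The width is $O(n/\log n)$ and the depth is $n^{O(1)}L$.

For each input, Lemma 8 bounds the failure probability by $n^{O(1)}Le^{-s/2}\le L\exp(-n^{c_0/2})$. Averaging over $\mu$ fixes the random choices.

For the lower bound, restrict the multiplexer (9) to binary inputs. It is an OR of at most $n$ ANDs, so it has a threshold network of width at most $n$ and depth 2. Let $u$ be uniform, and let $z$ be independent of $u$ and uniform over one address for each coordinate.

The first layer of an IAN has the form $A(u)+A'(z)$, so its output is a function of $A(u)$ and $z$. Suppose its error is at most $\frac14$. Write $\mathrm{Ent}$ for Shannon entropy and $h_2$ for binary entropy. Fano's inequality and concavity give
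$$\mathrm{Ent}(u\mid A(u))\le\sum_i\mathrm{Ent}(u_i\mid A(u))\le(n-k)\,h_2(\tfrac14).$$
Since $A(u)$ takes at most $(n+1)^W$ values,
$$W\log(n+1)\ge\big(1-h_2(\tfrac14)\big)(n-k).$$
Hence $W=\Omega(n/\log n)$. ∎
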